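# Targeting interventions beyond displacement: a sharp bound on withdrawn protection in opinion dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who shields a social network from manipulation must divide a budget among the sources that an attacker can perturb. When damage is measured by opinion displacement, Damonte, Como, and Fagnani proved that the optimal protection of each source is nondecreasing in the budget, and they proposed polarization as a further objective. In this paper, we determine how much of this monotonicity survives in their min-max model. Let the budget rise from its mandatory minimum $D$ to $D+b$. For every stable linear dynamics and every nontrivial positive semidefinite quadratic objective, the total protection withdrawn along the way is at most
$$\tfrac12\Big(\sqrt{b^2+bD/2}-b\Big)<D/8 .$$
For each value of $b/D$, we construct weighted French–DeGroot networks whose optimal defense against polarization comes arbitrarily close to this bound. The constant $1/8$ is also approached by Friedkin–Johnsen models on undirected weighted graphs with heterogeneous susceptibilities. A defender who can never withdraw protection can match the optimum at all budgets with an extra $D/8$, and may need an extra $D/114$.

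## I. Introduction

Resources for countering manipulation of public debate often arrive gradually, and a measure already deployed can be hard to move elsewhere. A planner therefore needs to know whether the best allocation of a larger budget extends the best allocation of a smaller one, and, if not, how much must be undone.

The usual setting for such questions is linear opinion dynamics, such as the French–DeGroot [1] and Friedkin–Johnsen [2] models. In [3], a defender raises the cost of perturbing individual opinions, after which an attacker maximizes a quadratic measure of discord. The defender's problem at a fixed budget is shown there to be convex.

The dependence on the budget is studied in [4] for displacement, the squared norm of the equilibrium. For nonnegative dynamics satisfying an irreducibility condition, the optimal protection is entrywise nondecreasing [4, Theorem 5]. This property underlies the waterfilling description and the recursive algorithm of that paper, which leaves other objectives, polarization among them, for future work.

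Two recent papers go further. In [5], arbitrary positive semidefinite objectives are treated, but the shocks are uncorrelated. In [6, Theorem 1], monotonicity is proved against correlated attacks for completely positive objectives, under a further positivity condition on the network. Both [4] and [6] require the attacker's quadratic form to have nonnegative entries. For polarization [7] in an averaging model, this happens only if the form is zero.

In this paper, we drop all sign and connectivity assumptions and measure the failure of monotonicity by the total protection withdrawn as the budget grows. Our main contribution is the exact worst-case value of this quantity. It depends only on the budget and on the sum $D$ of the mandatory protection levels, and it stays below $D/8$ however large the budget becomes. Polarization in weighted French–DeGroot networks already realizes the worst case, in the limit, at every budget ratio. In a weighted Friedkin–Johnsen network of $n$ agents with unit mandatory levels, one budget increase can remove almost $n/8$ units of protection from just four agents.

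Solution paths of parametric convex programs can have exponentially many pieces [8]. Our bound concerns the length of the path instead. Two tools are borrowed from mathematical economics. The upper bound starts from the classical second-order envelope argument [9], and the constructions use consistency inequalities in the spirit of Afriat's revealed preference theorem [10].

Section II states the problem, Section III contains the results, and Section IV gives two explicit examples. Section V lists open questions. The longer proofs follow the references.

**Notation:** $M'$ is the transpose of $M$, $\mathbf 1$ is the all-ones vector, and $[x]$ is the diagonal matrix with diagonal $x$. Vector inequalities are entrywise, and $t_+=\max\{t,0\}$. Unmarked norms are Euclidean or spectral. Dots denote derivatives with respect to the budget.

## II. Model and problem statement

As in [4], $n$ agents are influenced by $m$ sources through
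$$x(t+1)=Ax(t)+Bu,\qquad u=[\nu]^{-1/2}\omega ,$$
where $\omega\in\mathbb R^m$ is the attack and $\nu\in\mathbb R^m_{++}$ is the protection. The entries of $A$ and $B$ may have either sign. The equilibrium is $x=Mu$ with $M=(I-A)^{-1}B$, and the damage is $x'Qx$. We assume the following throughout.

**Assumption 1.** $A$ is Schur stable, $Q$ is symmetric positive semidefinite, and $H=M'QM\neq0$.

The choice $Q=I$ gives displacement. The choice $Q=\Pi=I-\mathbf 1\mathbf 1'/n$ gives polarization, the sum of squared deviations from the mean opinion. The worst-case damage is
$$\phi(\nu)=\max_{\|\omega\|\le1}\ \omega'[\nu]^{-1/2}H[\nu]^{-1/2}\omega .$$
Fix mandatory levels $d\in\mathbb R^m_{++}$ and put $D=\mathbf 1'd$. Given a budget $c\ge D$, the defender solves
$$v(c)=\min_{\nu\in\mathcal Q_c}\phi(\nu),\qquad \mathcal Q_c=\{\nu\ge d:\ \mathbf 1'\nu\le c\}.\tag{1}$$

Lemma 1 below shows that the minimizer $\nu^*(c)$ is unique. Let $\mathcal U_c=\{i:\nu_i^*(c)>d_i\}$ be the set of actively protected sources. The *withdrawn protection* up to budget $c$ is
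$$R(c)=\sup_{D\le c_0<\dots<c_K\le c}\ \sum_{k=0}^{K-1}\sum_{i=1}^m\big(\nu_i^*(c_k)-\nu_i^*(c_{k+1})\big)_+ ,$$
where $K$ is arbitrary. The monotonicity theorems of [4] and [6] say that $R\equiv0$ under their hypotheses. (The robust problem of [6] takes the form (1) after a change of variables and a rescaling of the columns of $M$.)

### A. Example (averaging dynamics)

We call the system a *French–DeGroot network* if $A$ and $B$ are nonnegative and $A\mathbf 1+B\mathbf 1=\mathbf 1$. The sources then act as stubborn agents.

The *Friedkin–Johnsen model* is the case $m=n$, $A=[\lambda]P$, $B=I-[\lambda]$, with susceptibilities $\lambda\in[0,1]^n$ and a stochastic matrix $P$. On an undirected graph with weight matrix $W$, one takes $P=[W\mathbf 1]^{-1}W$.

In these models $M\mathbf 1=\mathbf 1$. For $Q=\Pi$ we get $H\mathbf 1=0$, so $H$ necessarily has negative entries.

## III. Main results

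Without positivity, the top eigenvalue defining $\phi$ can be multiple, and $\phi$ need not be differentiable. We therefore work with optimality certificates. Put
$$\Psi(a,\nu)=\sum_i a_i/\nu_i .$$
A nonzero vector $a\ge0$ *certifies* a positive vector $\nu\ge d$ if, for some $\mu>0$,
$$a_i\le\mu\nu_i^2\ \text{ for all } i,\qquad a_i=\mu\nu_i^2\ \text{ whenever }\nu_i>d_i .\tag{2}$$
In that case each $\nu_i$ is the unique minimizer of $a_i/y_i+\mu y_i$ over positive $y_i\ge d_i$. Summing over $i$ gives the following fact, which remains valid when some $d_i$ vanish:
$$\nu\text{ is the unique minimizer of }\Psi(a,\cdot)\text{ on }\{y>0:\ y\ge d,\ \mathbf 1'y\le\mathbf 1'\nu\}.\tag{3}$$

**Lemma 1.** *Let Assumption 1 hold and fix $d\in\mathbb R^m_{++}$.*

1. *The function $\phi$ is convex and entrywise nonincreasing, and $v$ is positive, continuous, and convex. The minimizer $\nu^*(c)$ is unique, satisfies $\mathbf 1'\nu^*(c)=c$, and is continuous in $(c,H)$.*
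2. *For each $c\ge D$, some vector $a$ certifies $\nu^*(c)$ and satisfies $\Psi(a,\nu)\le\phi(\nu)$ for all $\nu>0$, with equality at $\nu^*(c)$.*
3. *All but finitely many budgets $c>D$ are regular, meaning that near $c$ the functions $\nu^*$ and $v$ are $C^2$ and the set $\mathcal U_c$ is constant.*

Our bounds are expressed through the function
$$\gamma(\beta)=\tfrac12\Big(\sqrt{\beta^2+\beta/2}-\beta\Big),\qquad\beta\ge0,$$
which increases from $0$ to its limit $1/8$.

**Theorem 2.** *Let Assumption 1 hold and fix $d\in\mathbb R^m_{++}$. For every $b\ge0$,*
$$\int_D^{D+b}\|\dot\nu^*(c)\|_1^2\,dc\le b+\frac D2,\tag{4}$$
*and consequently*
$$R(D+b)\le D\,\gamma(b/D)<D/8 .\tag{5}$$

*Proof.* Write $\nu$ for $\nu^*$. Fix a regular budget $c$, and take $a$ and $\mu$ from Lemma 1(2). Keeping $a$ fixed, consider
$$f(t)=v(t)-\Psi(a,\nu(t)).$$
This function is nonnegative and vanishes at $c$, so $\dot f(c)=0$ and $\ddot f(c)\ge0$.

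The entries of $\nu$ outside $\mathcal U_c$ are locally constant, while $a_i=\mu\nu_i(c)^2$ on $\mathcal U_c$. Moreover $\mathbf 1'\dot\nu=1$ and $\mathbf 1'\ddot\nu=0$. The two conditions on $f$ thus read
$$\dot v=-\mu,\qquad \ddot v\ge2\mu\sum_{i\in\mathcal U_c}\frac{\dot\nu_i^2}{\nu_i}.\tag{6}$$

At regular budgets, define $w=-v/\dot v$. Since $w=\sum_i a_i/(\mu\nu_i)$, condition (2) yields
$$\sum_{i\in\mathcal U_c}\nu_i\le w(c)\le c .\tag{7}$$
By (6), the first inequality in (7), and the Cauchy–Schwarz inequality,
$$1+\dot w=\frac{w\ddot v}{\mu}\ge2\Big(\sum_{i\in\mathcal U_c}\nu_i\Big)\Big(\sum_{i\in\mathcal U_c}\frac{\dot\nu_i^2}{\nu_i}\Big)\ge2\|\dot\nu\|_1^2 .\tag{8}$$

At a nonregular budget, $w$ can only jump upward. Indeed, $v$ is continuous, while $-\dot v$ is nonincreasing by convexity and at least $v/c>0$ by (7). Integrating (8) between regular budgets $s<t$ therefore gives
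$$2\int_s^t\|\dot\nu\|_1^2\le t-s+w(t)-w(s)\le2t-s .$$
Letting $s\downarrow D$ and $t\uparrow D+b$ proves (4).

In particular, $\nu$ is absolutely continuous on $[D,D+b]$, and $R(D+b)$ is the integral of $\sum_i(-\dot\nu_i)_+=(\|\dot\nu\|_1-1)/2$. Applying Cauchy–Schwarz again,
$$b+2R(D+b)=\int_D^{D+b}\|\dot\nu\|_1\le\sqrt{b\,(b+D/2)},$$
which is (5). ∎

**Corollary 3.** *Under the hypotheses of Theorem 2, there is an entrywise nondecreasing policy $\bar\nu(c)\ge d$ such that, for every $c\ge D$,*
$$\phi(\bar\nu(c))\le v(c),\qquad \mathbf 1'\bar\nu(c)\le c+\min\{D/8,\ 0.074\,c\}.$$

*Proof.* Take $\bar\nu_i(c)=\max_{D\le t\le c}\nu^*_i(t)$. Then $\bar\nu(c)\ge\nu^*(c)$ and $\mathbf 1'\bar\nu(c)\le c+R(c)$. With $b=c-D$ and $\tau=1+1/\sqrt2$, the inequality $2\sqrt{b(b+D/2)}\le\tau b+(b+D/2)/\tau$ turns (5) into $R(c)\le(2-\sqrt2)c/8<0.074\,c$. ∎

We now show that (5) cannot be improved. If $\nu^1,\dots,\nu^K$ are optimal at various budgets in one system, Lemma 1(2) provides certificates $a^1,\dots,a^K$ with
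$$\Psi(a^k,\nu^l)\le\Psi(a^l,\nu^l)\qquad\text{for all }k,l.\tag{9}$$
Up to making copies of the sources, this necessary condition is also sufficient, even when the objective must be polarization. For $y\in\mathbb R^m$, let $\hat y$ denote the *replica* with entries $\hat y_{(i,g)}=y_i$, where $g$ ranges over $\{\pm1\}^K$.

**Proposition 4.** *Let $d\in\mathbb R^m_{++}$, let $a^k$ certify $\nu^k$ for $k=1,\dots,K$, and suppose that (9) holds. There is a French–DeGroot network with $2K$ agents, $2^Km$ sources $(i,g)$, $A=0$, and $B$ entrywise positive, such that for $Q=\Pi$ and mandatory levels $\hat d$:*

1. *$\phi$ is invariant under sign changes of the coordinates of $g$, and $\phi(\hat y)$ is a fixed positive multiple of $\max_k\Psi(a^k,y)$;*
2. *the optimal protection at budget $2^K\mathbf 1'\nu^k$ is $\hat\nu^k$, for every $k$.*

Equality in the Cauchy–Schwarz step of (8) requires all active protections to change at the same relative speed, some upward and some downward. This suggests letting each one follow a multiplicative random walk. Admitting new sources at just the rate needed to preserve (9) then gives the matching lower bound.

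**Theorem 5.** *For all $\beta,\varepsilon>0$, there is a French–DeGroot network with $A=0$ and $B$ entrywise positive such that, for $Q=\Pi$ and $d=\mathbf 1$,*
$$R\big((1+\beta)D\big)\ge(\gamma(\beta)-\varepsilon)\,D .$$

Thus $\gamma(\beta)$ is exactly the supremum of $R((1+\beta)D)/D$, both over all systems satisfying Assumption 1 and over French–DeGroot networks with the polarization objective. Since $\gamma(\beta)\sim\sqrt{\beta/8}$ as $\beta\to0$, the withdrawn protection can exceed the whole discretionary budget $b$ by an arbitrarily large factor.

The Friedkin–Johnsen model leaves less freedom, since every agent carries a source and counts toward $D$. The constant $1/8$ is nevertheless sharp there too, and two budgets suffice to see it.

**Theorem 6.** *For every $\varepsilon>0$, there is a Friedkin–Johnsen model on a connected undirected weighted graph, with $n$ agents and $\lambda\in(0,1)^n$, that has the following property for $Q=\Pi$ and $d=\mathbf 1$. There are budgets $c_1<c_2$ and a set $\mathcal T$ of four agents such that*
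$$\sum_{i\in\mathcal T}\big(\nu_i^*(c_1)-\nu_i^*(c_2)\big)>\Big(\frac18-\varepsilon\Big)n .$$

In both theorems $M$ is entrywise positive, so the networks satisfy all the assumptions of [4]. The loss of monotonicity comes only from replacing displacement by polarization.

## IV. Examples

The first example shows that the overhead in Corollary 3 has the right order in $D$. The second shows that monotonicity also fails with homogeneous agents on a regular weighted graph.

**Example 1.** Take $m=38$, $d=\mathbf 1$, and
$$\nu^1=(12,2,1,\dots,1),\qquad a^1=(648,18,0,\dots,0),$$
$$\nu^2=(18,1,1,\dots,1),\qquad a^2=(324,0,1,\dots,1).$$
The costs of $\nu^1$ and $\nu^2$ are $50$ and $55$, and (2) holds with $\mu=9/2$ and $\mu=1$, respectively. Both functions $\Psi(a^k,\cdot)$ equal $63$ at $\nu^1$ and $54$ at $\nu^2$, so (9) holds. Proposition 4 gives a network with four agents and $D=152$ sources. The four copies of source 2 are actively protected at budget $200$, but not at budget $220$.

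Now consider any nondecreasing policy that performs at least as well as the optimum at these two budgets. Average its protections over the copies of each source. This preserves cost and order and, by convexity and symmetry, does not increase $\phi$. We obtain $\mathbf 1\le y\le\tilde y$ with $\Psi(a^1,y)\le63$ and $\Psi(a^2,\tilde y)\le54$. The arithmetic-geometric mean inequality gives
$$\mathbf 1'y\ge\mathbf 1'y+\tfrac29\big(\Psi(a^1,y)-63\big)\ge46+y_2+4/y_2,$$
$$\mathbf 1'\tilde y\ge\mathbf 1'\tilde y+\Psi(a^2,\tilde y)-54\ge54+y_2 .$$
If $y_2\le4/3$, the first cost is at least $50+1/3$. Otherwise the second is at least $55+1/3$. The policy therefore overspends by at least $4/3=D/114$ at one of the two budgets. Repeating the pairs $(\nu^k,a^k)$ in Proposition 4 gives arbitrarily large networks with the same bound $D/114$.

**Example 2.** On a regular undirected graph with $\lambda_i=1/2$ and $d=\mathbf 1$, uniform protection minimizes displacement at every budget [4, Example 1]. For polarization on a regular weighted graph, even the sets $\mathcal U_c$ need not grow with $c$.

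Keep the data of Example 1, and take $n=152$ agents $(i,g)$ with $g\in\{\pm1\}^2$. Put $f_k(i,g)=g_k\sqrt{a_i^k}$ and
$$P=\frac{\mathbf 1\mathbf 1'}n+\sum_{k=1}^2\Big(2-\frac2{\sqrt{1+t\,\mathbf 1'a^k}}\Big)\frac{f_kf_k'}{\|f_k\|^2}.$$
The vectors $\mathbf 1,f_1,f_2$ are orthogonal. For small $t>0$, the matrix $P$ is positive, symmetric, and stochastic, so it describes a regular weighted graph with self-loops. From $M=(2I-P)^{-1}$ we obtain $4H=\Pi+\frac t4\sum_kf_kf_k'$. This matrix is invariant under sign changes of $g$, so the unique optimum is a replica.

For $y\ge\mathbf 1$ and $s>0$, the inequality $4\phi(\hat y)\le1+ts$ means that $(1+ts)[\hat y]-4H$ is positive semidefinite. This matrix splits into four blocks along the functions $1,g_1,g_2,g_1g_2$. The first and last blocks are always positive semidefinite. The block of $g_k$ is
$$[(1+ts)y-\mathbf 1]-t\sqrt{a^k}\,\sqrt{a^k}\,{}',$$
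with entrywise square roots. By the Schur complement criterion, it is positive semidefinite exactly when
$$\Psi\Big(a^k,\ \mathbf 1+\frac{1+ts}{ts}(y-\mathbf 1)\Big)\le s .$$
Taking $s_1=63$ and $s_2=54$ and using (3), we find that the replicas of
$$y^k=\mathbf 1+\frac{ts_k}{1+ts_k}(\nu^k-\mathbf 1),\qquad k=1,2,$$
are optimal at their respective budgets. The second budget is larger, yet $y^1_2>1=y^2_2$.

## V. Conclusion

Budget monotonicity does not extend from displacement to polarization, but a quantitative substitute holds for every system satisfying Assumption 1. The withdrawn protection is at most $D\gamma(b/D)<D/8$, and polarization shows that neither the function $\gamma$ nor the constant $1/8$ can be lowered.

Three questions remain open. For the Friedkin–Johnsen model we proved sharpness of the constant, but not of the whole function $\gamma$. Our extremal networks are large and weighted, so better bounds may hold for sparse unweighted graphs. Finally, the worst-case overhead of the best nondecreasing policy lies between $D/114$ and $D/8$, and we do not know its exact value.

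## Proofs

### Proof of Lemma 1

Put $F=Q^{1/2}M$. Let $\mathcal A$ be the convex hull of the vectors $((F'z)_i^2)_{i\le m}$ with $\|z\|=1$, a compact subset of $\mathbb R^m_+$. Then
$$\phi(\nu)=\|[\nu]^{-1/2}F'\|^2=\max_{a\in\mathcal A}\Psi(a,\nu).$$
Hence $\phi$ is continuous, convex, and nonincreasing. It is positive because $H\ne0$. Since $\mathcal Q_c$ is compact and its constraints are linear in $(\nu,c)$, the function $v$ is positive and convex.

The function $\Psi$ is continuous, linear in $a$, and convex in $\nu$. The minimax theorem on the compact convex sets $\mathcal A$ and $\mathcal Q_c$ gives $a\in\mathcal A$ with $\min_{\mathcal Q_c}\Psi(a,\cdot)=v(c)$. In particular $a\ne0$, so we can choose $\mu>0$ for which the numbers $\nu_i=\max\{d_i,\sqrt{a_i/\mu}\}$ sum to $c$. Then $a$ certifies $\nu$.

Every minimizer $\tilde\nu$ of (1) satisfies $\Psi(a,\tilde\nu)\le\phi(\tilde\nu)=v(c)$, so $\tilde\nu=\nu$ by (3). This proves uniqueness, the budget identity, and item 2. Continuity follows from Berge's maximum theorem, because the objective is jointly continuous in $(\nu,H)$, the compact set $\mathcal Q_c$ varies continuously with $c$, and the minimizer is unique.

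For item 3, the graphs of $\nu^*$ and $v$ are defined by first-order formulas in polynomial inequalities. They are therefore semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is $C^2$ outside a finite set, and a semialgebraic subset of the line is a finite union of points and intervals [11]. Apply the first fact to $v$ and each $\nu_i^*$, and the second to the sets $\{c:\nu^*_i(c)>d_i\}$. ∎

### Proof of Proposition 4

Let $N=2^K$ and $f_k(i,g)=g_k\sqrt{a^k_i}$. Index the agents by $(k,\pm)$, and let the corresponding row of $B$ be $(\mathbf 1\pm\delta f_k)'/(mN)$. Since $\mathbf 1'f_k=0$, every row sums to one, and all entries are positive for small $\delta>0$.

With $A=0$, the mean opinion is $\mathbf 1'u/(mN)$. Therefore
$$H=\frac{2\delta^2}{(mN)^2}\sum_kf_kf_k' .$$
Changing the sign of a coordinate of $g$ sends each $f_k$ to $\pm f_k$, and so leaves $\phi$ invariant.

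Up to a fixed positive factor, $\phi(\hat y)$ is the largest eigenvalue of the $K\times K$ matrix with entries
$$f_k'[\hat y]^{-1}f_l=\sum_i\frac{\sqrt{a_i^ka_i^l}}{y_i}\sum_gg_kg_l .$$
This matrix is diagonal with entries $N\Psi(a^k,y)$, which proves item 1.

By invariance and uniqueness, the optimum at every budget is a replica. If $y\ge d$ and $\mathbf 1'y\le\mathbf 1'\nu^l$, then (3) and (9) give
$$\max_k\Psi(a^k,y)\ge\Psi(a^l,y)\ge\Psi(a^l,\nu^l)=\max_k\Psi(a^k,\nu^l).$$
This proves item 2. ∎

### A random multiplier

Both remaining proofs use the same random variable. For rational $\sigma\in(0,1)$ and $h\in(0,1/2)$, let
$$X=\begin{cases}1/(1-h)&\text{with probability }(1+\sigma)/2,\\ 1/(1+h)&\text{with probability }(1-\sigma)/2.\end{cases}$$
Put $r=\mathbb E[1/X]=1-\sigma h$ and
$$\kappa_1=r\,\mathbb EX=\frac{1-\sigma^2h^2}{1-h^2},\qquad \kappa_2=r^2\,\mathbb EX^2=\frac{r^2(1+2\sigma h+h^2)}{(1-h^2)^2}.$$
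Then $\kappa_2\ge\kappa_1^2>\kappa_1>1$. Define
$$\alpha=\frac{\kappa_2-\kappa_1}{r(1-r)}=\frac{2(1-\sigma^2)h}{\sigma(1-h^2)^2},\qquad\tilde\alpha=\frac{\kappa_2-1}{r(1-r)}\ge\alpha .\tag{10}$$
As $h\to0$ with $\sigma$ fixed, we have $\tilde\alpha=O(h)$ and
$$\frac{\mathbb EX-1}{\alpha}\to\beta_\sigma:=\frac{\sigma^2}{2(1-\sigma^2)},\qquad \frac{\mathbb E(1-X)_+}{\alpha}\to\frac{\sigma}{4(1+\sigma)}=\gamma(\beta_\sigma).\tag{11}$$
The last identity holds because $\sqrt{\beta_\sigma^2+\beta_\sigma/2}=\sigma/(2(1-\sigma^2))$.

### Proof of Theorem 5

*Step 1: a walk that respects the mandatory level.* Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\mathcal F_t$ be generated by the first $t$ of them. Set $Z_0=1$ and
$$Z_{t+1}=\begin{cases}Z_tX_{t+1}&\text{if }Z_t\ge1+h,\\ Z_t/r&\text{otherwise.}\end{cases}$$
Then $Z_t\ge1$ for all $t$. In both cases,
$$\mathbb E[Z_{t+1}^{-1}\mid\mathcal F_t]=rZ_t^{-1},\qquad \mathbb E[Z_{t+1}^2\mid\mathcal F_t]\le\kappa_2r^{-2}Z_t^2.\tag{12}$$

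We bound how often the second case occurs. With $p=\sigma/h$,
$$\mathbb EX^{-p}\le\cosh\sigma-\sigma\sinh\sigma<1,\qquad r^p\le e^{-\sigma^2}<1.$$
The first strict inequality holds because $\cosh\sigma-\sigma\sinh\sigma$ equals $1$ at zero and has derivative $-\sigma\cosh\sigma$. Thus $\mathbb EZ_t^{-p}\le\theta^t$ for some $\theta<1$ depending only on $\sigma$. Markov's inequality and $(1+h)^p\le e^\sigma$ yield
$$\sum_{t\ge0}\Pr(Z_t<1+h)\le\frac{e^\sigma}{1-\theta}=:C_\sigma .\tag{13}$$

*Step 2: the sources.* Define masses $\Delta_k$ recursively by $\Delta_0=1$ and
$$L_k=\sum_{j\le k}\Delta_j\,\mathbb E[Z_{k-j};\,Z_{k-j}\ge1+h],\qquad J_k=\sum_{j\le k}\Delta_j\,\mathbb E[Z_{k-j};\,Z_{k-j}<1+h],$$
$$\Delta_{k+1}=\alpha L_k+\tilde\alpha J_k .$$
Here $\mathbb E[Z;E]$ is the expectation of $Z$ times the indicator of the event $E$. Put $w_k=L_k+J_k\ge1$. By the definition of the walk and then by (10),
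$$w_{k+1}=\frac{\kappa_1L_k+J_k}{r}+\Delta_{k+1}=\frac{\kappa_2w_k}{r}+r\Delta_{k+1}.\tag{14}$$

Fix an integer $K\ge1/(\alpha h)$. For each $j=0,\dots,K$ and each outcome $\xi$ of $(X_1,\dots,X_K)$, create $N\Delta_j\Pr(\xi)$ sources, said to belong to cohort $j$. All masses are rational, so a suitable positive integer $N$ makes these numbers integers. For such a source $i$ and for $k=0,\dots,K$, set
$$\nu_i^k=Z_{(k-j)_+}(\xi),\qquad a_i^k=\begin{cases}r^k(\nu_i^k)^2/w_k& j\le k,\\ 0& j>k.\end{cases}$$
Cohorts $j>k$ have $\nu_i^k=1$. Hence $a^k$ certifies $\nu^k$ for $d=\mathbf 1$, with $\mu=r^k/w_k$.

*Step 3: consistency.* We have $\Psi(a^k,\nu^l)=Nr^kS_{k,l}/w_k$, where
$$S_{k,l}=\sum_{j\le k}\Delta_j\,\mathbb E\big[Z_{k-j}^2/Z_{(l-j)_+}\big].$$
Since $S_{l,l}=w_l$, condition (9) is equivalent to
$$r^{k-l}S_{k,l}\le w_k .\tag{15}$$
For $k\le l$, iterating the first relation in (12) gives equality in (15).

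For $k\ge l$, we argue by induction on $k$. If $j\le k$, then $Z_{(l-j)_+}$ is $\mathcal F_{k-j}$-measurable. The second relation in (12) therefore gives
$$S_{k+1,l}\le\kappa_2r^{-2}S_{k,l}+\Delta_{k+1}.$$
Using the induction hypothesis, the inequality $r^{k+1-l}\le r$, and (14), we get
$$r^{k+1-l}S_{k+1,l}\le\kappa_2w_k/r+r\Delta_{k+1}=w_{k+1}.$$
Thus Proposition 4 applies to $\nu^0,\dots,\nu^K$. Replication multiplies the number of sources, the budgets, and the withdrawals by one common factor, so we may compute their ratios before replicating.

*Step 4: accounting.* Put $L=\sum_{k<K}L_k$ and $J=\sum_{k<K}J_k$. The number of sources is $N\Delta$, where
$$\Delta=\sum_{j\le K}\Delta_j=1+\alpha L+\tilde\alpha J .$$
Since $\Delta_{k+1}\ge\alpha w_k\ge\alpha$, the choice of $K$ gives $\Delta\ge1/h$. By (13), $J\le2C_\sigma\Delta$. Consequently $\alpha L/\Delta\to1$ as $h\to0$.

We have $\nu^0=\mathbf 1$, and the budgets increase strictly, since
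$$\mathbf 1'\nu^{k+1}-\mathbf 1'\nu^k=N\big((\mathbb EX-1)L_k+(r^{-1}-1)J_k\big).$$
The protection withdrawn in the same step is $N\,\mathbb E(1-X)_+\,L_k$. Let $D+b$ be the last budget. Summing over $k$ and using (11) and $r^{-1}-1=O(h)$, we obtain
$$\frac bD\to\beta_\sigma,\qquad \frac{R(D+b)}D\ge\frac{\mathbb E(1-X)_+\,L}{\Delta}\to\gamma(\beta_\sigma).$$

Finally, $\sigma\mapsto\beta_\sigma$ maps $(0,1)$ continuously onto $(0,\infty)$. Choose a rational $\sigma$ with $\beta_\sigma<\beta$ and $\gamma(\beta_\sigma)>\gamma(\beta)-\varepsilon$, and then take $h$ small. Since $R$ is nondecreasing, the theorem follows. ∎

### Proof of Theorem 6

*Step 1: a problem in three variables.* By (11), we can fix $\sigma$ close to $1$ and then $h$ small so that $\mathbb E(1-X)_+/\alpha>1/8-\varepsilon$. Put
$$p=\Big(\frac{1+\sigma}{2\alpha},\frac{1-\sigma}{2\alpha},1\Big),\qquad q=\Big(\frac{p_1}{1-h},\frac{p_2}{1+h},1\Big).$$
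Then
$$\mathbf 1'q-\mathbf 1'p=\frac{\mathbb EX-1}\alpha>0,\qquad p_2-q_2=\frac{\mathbb E(1-X)_+}\alpha>\frac18-\varepsilon .\tag{16}$$

For mandatory levels $(0,0,1)$, the vectors $a^1=\mu(p_1^2,p_2^2,0)$ and $a^2=(q_1^2,q_2^2,1)$ certify $p$ and $q$, respectively. Choose $\mu>0$ so that $\Psi(a^1,p)=\Psi(a^2,p)$. The definition of $r$ gives $\Psi(a^1,q)=r\Psi(a^1,p)$, while (10) gives
$$\Psi(a^2,q)=\frac{\kappa_1}{r\alpha}+1=r\Big(\frac{\kappa_2}{r^2\alpha}+1\Big)=r\Psi(a^2,p).$$
So the two functions also agree at $q$. By (3), $p$ and $q$ are the unique minimizers of
$$\psi(y)=\max\{\Psi(a^1,y),\Psi(a^2,y)\}$$
over $y>0$ with $y_3\ge1$, at budgets $\mathbf 1'p$ and $\mathbf 1'q$, respectively.

*Step 2: the network.* Let $N$ be a large integer and $\eta=N^{-2}$. The agents are:

- eight leaders $(t,g)$, with $t\in\{1,2\}$ and $g\in\{\pm1\}^2$, of susceptibility $0$;
- an audience $V_1$ of $n_1=2N^4$ agents of susceptibility $1$;
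- an audience $V_2$ of $n_2=2N^6$ agents of susceptibility $1-\eta$.

Label half of each audience by $s_j=1$ and the other half by $s_j=-1$. Join each $j\in V_k$ to each leader $(t,g)$ by an undirected edge of weight
$$\tfrac18\Big(1+\delta_ks_jg_k\sqrt{a_t^k}\Big),\qquad\delta_1=\frac2N,\quad\delta_2=\frac{2\eta}{1-\eta}.$$
There are no other edges. The weights are positive for large $N$, and each audience member has weighted degree $1$. Also $A^2=0$, so $A$ is Schur stable.

Let $\bar u$ be the mean of the leaders' inputs. At equilibrium each leader's opinion equals her input, and for $j\in V_k$,
$$x_j=\lambda_j\Big(\bar u+\frac{\delta_ks_j}8\sum_{t,g}g_k\sqrt{a_t^k}\,u_{(t,g)}\Big)+(1-\lambda_j)u_j .\tag{17}$$

The network is invariant under permutations within each half of an audience. It is also invariant under reversing $g_k$ while exchanging the halves of $V_k$. By uniqueness, $\nu^*$ is therefore constant on each audience and on each set of four leaders with the same $t$. Since $\phi$ does not depend on the protections in $V_1$, uniqueness also forces these to equal $1$. It suffices to consider
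$$\nu_{(t,g)}=n_2y_t/4,\qquad\nu_j=1\ \ (j\in V_1),\qquad\nu_j=y_3\ \ (j\in V_2),$$
with $y_1,y_2\ge4/n_2$ and $y_3\ge1$. Such a protection costs $n_1+n_2\mathbf 1'y$. Write $\psi_N(y)=\eta^{-2}\phi(\nu)$, a convex function of $y$.

*Step 3: the limit.* The four linear forms $\tilde\omega_{t,k}=\frac12\sum_gg_k\,\omega_{(t,g)}$ are orthonormal. Let $z_k$ be the unit vector with entries $s_j/\sqrt{n_k}$ on $V_k$ and zero elsewhere, and let $I_{V_2}$ be the coordinate projection onto $V_2$. Substituting $u=[\nu]^{-1/2}\omega$ into (17) gives
$$x=(1-\eta)\bar u\,\mathbf 1+\eta\,T\omega+\Xi\omega,$$
$$T\omega=\sum_{k=1}^2z_k\sum_{t=1}^2\sqrt{a_t^k/y_t}\;\tilde\omega_{t,k}+y_3^{-1/2}I_{V_2}\omega .$$
The remainder $\Xi\omega$ equals $u_{(t,g)}-(1-\eta)\bar u$ on the leaders, $\eta\bar u$ on $V_1$, and $0$ on $V_2$.

Let $y$ range over a compact subset of $\mathbb R^3_{++}$. For $\|\omega\|\le1$, the leaders' inputs are uniformly $O(N^{-3})$. Since $\eta\sqrt{n_1}=\sqrt2$, we get $\|\Xi\|=O(N^{-3})=O(\eta/N)$. Moreover,
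$$TT'=\sum_{k=1}^2\Big(\frac{a_1^k}{y_1}+\frac{a_2^k}{y_2}\Big)z_kz_k'+\frac1{y_3}I_{V_2}.$$
The largest eigenvalue of this matrix is $\psi(y)$, with eigenvector $z_1$ or $z_2$. Both are orthogonal to $\mathbf 1$, so $\|\Pi T\|^2=\psi(y)$. Hence $\psi_N=\|\Pi(T+\Xi/\eta)\|^2$ converges to $\psi$ uniformly on compact subsets of $\mathbb R^3_{++}$.

*Step 4: the minimizers.* Set $c_1=n_1+n_2\mathbf 1'p$ and $c_2=n_1+n_2\mathbf 1'q$. Fix a small closed ball around $p$ contained in $\mathbb R^3_{++}$. For large $N$, the constraints $y_1,y_2\ge4/n_2$ hold throughout the ball.

On the feasible part of its boundary, which is compact, $\psi$ exceeds $\psi(p)$ by a positive constant. For large $N$ we thus have $\psi_N>\psi_N(p)$ there, and convexity puts the minimizer at budget $c_1$ inside the ball. This minimizer therefore tends to $p$. In the same way, the minimizer at budget $c_2$ tends to $q$.

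The four leaders $(2,g)$ consequently lose a total protection of $n_2(p_2-q_2+o(1))$. By (16) and $n_2/n\to1$, this exceeds $(1/8-\varepsilon)n$ for large $N$.

Fix such an $N$ and move $\lambda$ slightly into $(0,1)^n$. The matrix $H$ changes continuously, so by Lemma 1(1) the strict inequality persists. ∎
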